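# Nonparametric Regression for Directional Data of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Directions were traditionally recorded on the circle or on the ordinary sphere. They now also arise from normalized text embeddings, spectra and expression profiles, where the number $p$ of coordinates may exceed the number of observations used by a local smoother.

For a response $Y$ on the unit sphere $\mathcal S_{p-1}$ and a carrier $X\in\mathbf R^d$, Boente and Fraiman (1991) took as regression function $g=r/\|r\|$, where $r(x)=E(Y|X=x)$. They estimated it by a normalized local average $g_n$. Their main result (Theorem 3.3, with Proposition 3.1) is the asymptotic normality of $g_n(x)$ for fixed $p$ and Lipschitz $r$. It gives confidence regions of asymptotic level when the bias is negligible.

Local methods on a fixed sphere or manifold were later studied by Di Marzio, Panzera and Taylor (2014), Lin et al. (2017) and Petersen and Müller (2019). Miyazaki and Im (2026) obtained asymptotic confidence sets without undersmoothing, for a fixed manifold and twice differentiable conditional densities. Without carriers, Hotz and Kelma (2016) gave finite sample caps, and Paindaveine and Verdebout (2020) treated growing $p$ under rotational symmetry. Gaussian approximations for norms of high dimensional means can be found in Xu, Zhang and Wu (2014) and Naumov et al. (2026).

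A region is called honest if it keeps its level over a whole class of distributions. For the value of a real function at a point, an interval honest over a Hölder class cannot be of smaller order at smoother functions (Low (1997), Cai and Low (2004)). Partial adaptation is possible for $L^2$ balls, because a squared distance is easier to estimate than the function itself (Li (1989), Robins and van der Vaart (2006)). The related problem of testing a mean with unknown covariance was studied by Blanchard and Fermanian (2021), with upper bounds for Gaussian or bounded data and lower bounds for Gaussian data. Chhor and Carpentier (2022) gave lower bounds at each null hypothesis for discrete families.

In this paper we extend the distribution theory to growing $p$ and determine the optimal size of honest regions for $g(x)$. The observations are i.i.d., and $k$ denotes the expected local sample size.

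(i) We find the asymptotic distribution of $\|g_n(x)-g(x)\|^2$ for kernel weights. If the windows shrink, the bias is negligible, and the mean resultant length and tangential variance stay away from zero, no condition on $p$ and no symmetry are needed. A normal term appears which is absent from the limit of Boente and Fraiman. It can be dropped if $p=o(k)$, and in general only then.

(ii) We construct a cap, centered at any estimate from independent data, which is honest for all $n$ and $p$. Coverage requires only a known modulus of continuity of $g$ at $x$. If the local mean resultant length is bounded below and the errors are small, the radius is at most an arbitrarily small proportion more than the actual error of the center, plus a multiple of an explicit quantity $\delta$.

(iii) No honest region has diameter of smaller order than $\delta$. This holds at every distribution under which $Y$ is independent of $X$ and has nonzero mean.

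(iv) Require honesty over a Hölder class of order $s_0\le1$, and let the design density be bounded above and below near $x$. On regression functions of smoothness $s\ge s_0$, with $\|r\|$ bounded below and conditional covariance of operator norm $O(1/p)$, the optimal diameter is of order
$$n^{-s/(2s+d)}+(n\sqrt p)^{-s_0/(2s_0+d)}+n^{-s_0/(s_0+d)},$$
uniformly in $p$. Thus Low's obstruction can disappear as the dimension of the response grows, and we find exactly when it does. To our knowledge, this has not been shown before for inference at a point.

Section 2 describes the model. Section 3 contains (i), (ii) and (iii), and Section 4 contains (iv).

**2. The mean direction in arbitrary dimension.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $Y\in\mathcal S_{p-1}$ and $p\ge2$. Denote by $\mu$ the law of $X$ and by $\Sigma(u)$ the covariance matrix of $Y|X=u$. The point $x$ is fixed and $\gamma=g(x)$. For a unit vector $v$ put $H_v=I-vv'$, and let $H=H_\gamma$. We write $\|\cdot\|_F$ for the Frobenius norm and $\angle(a,b)\in[0,\pi]$ for the angle between nonzero vectors. Recall that
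$$\angle(a,b)\le\pi\|a-b\|/\|b\|.\tag{2.1}$$
Confidence regions are random closed sets, and diameters are angular. The constants $c,C$ may change from line to line and never depend on $n$ or $p$.

Let $\omega:[0,\infty)\to[0,\infty]$ be a known nondecreasing function with $\omega(0)=0$. Put $D=\omega(\|X-x\|)$ and $\nu(t)=P(D\le t)$. Consider the following assumptions.

A1. $\angle(r(X),\gamma)\le D$ a.s. on $\{r(X)\ne0\}$.

A2. There exist $0<\rho\le1$ and $\tau\ge0$ such that, for $0\le t\le1$,
$$E(\gamma'Y\,1_{D\le t})\ge\rho\,\nu(t),\qquad\|E(H\Sigma(X)H\,1_{D\le t})\|_F\le\tau\,\nu(t).$$

Let $\mathcal P(\omega)$ be the set of pairs $(P,\gamma)$ verifying A1. A region $\mathcal R$ is *honest at level $1-\alpha$* if $P(\gamma\in\mathcal R)\ge1-\alpha$ for all of them. Assumption A2 will be used only to bound the size of a region, and $\rho,\tau$ need not be known. Define
$$\delta(n,\tau)=\min\Big\{1,\ \inf_{t\ge0}\Big[t+\Big(\frac{\tau}{n\nu(t)}\Big)^{1/2}+\frac1{n\nu(t)}\Big]\Big\},\tag{2.2}$$
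where the bracket is infinite if $\nu(t)=0$. Note that $\delta(n\alpha,\tau)\le\delta(n,\tau)/\alpha$ for $0<\alpha\le1$.

REMARK 2.1. By (2.1), a Lipschitz condition on $r$ at a point with $r(x)\ne0$ implies A1 with $\omega$ linear near $0$. A1 does not restrict $\mu$, $\|r\|$ or $\Sigma$. For $t\le1$ the cone $\{y:\gamma'y\ge\|y\|\cos t\}$ is closed and convex, so A1 entails
$$E(Y1_{D\le t})=0\quad\text{or}\quad\angle\big(E(Y1_{D\le t}),\gamma\big)\le t.\tag{2.3}$$

**3. Inference for the regression function.**

**Asymptotic distribution.**

Let $K:\mathbf R^d\to[0,1]$ be a kernel, $K_i=K((X_i-x)/h)$, $Z_i=K_iY_i$ and $S=\sum_iZ_i$. The kernel estimate is $g_n=S/\|S\|$, defined arbitrarily if $S=0$. The law of $(X,Y)$, $p$, $K$ and $h$ may all depend on $n$. Put
$$k=nEK_1,\quad M=\gamma'ES,\quad b=HES,\quad V=\operatorname{Cov}(HS),\quad A=\|b\|^2+\operatorname{tr}V,$$
$$\xi_i=H(Z_i-EZ_i),\qquad\zeta_i=\gamma'(Z_i-EZ_i),$$
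$$\ell_i=\|\xi_i\|^2-E\|\xi_i\|^2-2(A/M)\zeta_i,\qquad\psi_i=2b'\xi_i+\ell_i.$$
Let $(G,\Lambda)$ be centered gaussian with covariance $n\operatorname{Cov}((\xi_1,\ell_1))$. The variance of $\|b+G\|^2+\Lambda$ is $\sigma^2=2\|V\|_F^2+nE\psi_1^2$. We assume:

N1. $M\ge ck$ and $\|b\|^2\le Ck$, for some $c,C>0$.

N2. $k\to\infty$ and $\operatorname{tr}V\ge ck$.

THEOREM 3.1. Assume N1 and N2.

(a) If $u=u_n$ verifies $u'\gamma=0$, $u'Vu=1$ and $\|u\|\to0$, then $u'\{M(g_n-\gamma)-b\}\xrightarrow{w}N(0,1)$.

(b) If $\sigma\to\infty$ and $nE|\psi_1|^3=o(\sigma^3)$, then
$$\sup_y\big|P(M^2\|g_n-\gamma\|^2\le y)-P(\|b+G\|^2+\Lambda\le y)\big|\to0.\tag{3.1}$$

(c) The conditions of (b) hold in each of the following cases:

&emsp;(c1) $nP(K_1>0)\le Ck$, $k/n\to0$ and $\|b\|^2=o(k)$, with $p$ arbitrary;

&emsp;(c2) $(1+\|b\|)\sqrt p=o(k)$.

(d) If $p=o(k)$, then (3.1) holds, both as written and with $\Lambda$ deleted.

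REMARK 3.1. Suppose that $K$ vanishes outside the unit ball, $\|r(x)\|$ is bounded away from zero, $\|r(u)-r(x)\|\le C\|u-x\|$ and $h\to0$. Then N1 holds if $kh^2=O(1)$, and $\|b\|^2=o(k)$ if $kh^2\to0$. For a fixed kernel with positive integral and a fixed design density which is continuous and positive at $x$, both $k$ and $nP(K_1>0)$ are of order $nh^d$. For fixed $p$, part (a) is the theorem of Boente and Fraiman for kernel weights. The new content is in (b), (c) and (d).

The proof uses the next lemma, obtained by Lindeberg's replacement method as in Rotar' (1979). Without the linear term it is essentially Corollary 2.6 of Xu, Zhang and Wu (2014). We use the inequality of Carbery and Wright (2001): a polynomial $Q^*$ of degree at most two in a gaussian vector, with variance $\sigma^2>0$, verifies
$$\sup_yP(|Q^*-y|\le\epsilon\sigma)\le C\sqrt\epsilon,\tag{3.2}$$
with $C$ absolute.

LEMMA 3.1. For each $n$, let $(\xi_i,\psi_i)$, $1\le i\le n$, be i.i.d. and centered, with $\|\xi_i\|\le2$ and $E\|\xi_i\|^2\le1$. Put $\Gamma=E\xi_1\xi_1'$, $T=n\|\Gamma\|_F$ and $\sigma^2=2T^2+nE\psi_1^2$. Let $(G,\Psi)$ be centered gaussian with covariance $n\operatorname{Cov}((\xi_1,\psi_1))$, and
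$$Q=\sum_{i\ne j}\xi_i'\xi_j+\sum_i\psi_i,\qquad Q^*=\|G\|^2-E\|G\|^2+\Psi.$$
If $\sigma\to\infty$ and $nE|\psi_1|^3=o(\sigma^3)$, then $\sup_y|P(Q+R_n\le y)-P(Q^*\le y)|\to0$ whenever $R_n=o_P(\sigma)$.

Proof. Replace the pairs $(\xi_i,\psi_i)$, one at a time, by independent gaussian pairs $(G_i,\Psi_i)$ with the same covariance. At step $i$ the part of $Q$ which changes is $2w'R+\varphi$. Here $(w,\varphi)$ is one of the two pairs of index $i$, and $R$ is the sum of the other $n-1$ vectors. Given the other pairs, its first two moments are the same for both choices.

We have $E(w'R)^2\le T^2/n$. Gaussian summands have zero fourth cumulant, so with $\tilde\xi$ an independent copy of $\xi_1$,
$$E(w'R)^4\le3n^2E(w'\Gamma w)^2+nE(w'\tilde\xi)^4.$$
For $w=\xi_i$ the two expectations on the right are at most $4\|\Gamma\|_F^3$ and $16\|\Gamma\|_F^2$. For $w=G_i$ they are at most $3\|\Gamma\|_F^4$ and $12\|\Gamma\|_F^3$. Since $\|\Gamma\|_F\le1$, we get $E(w'R)^4\le C(T^3+T^2)/n$. The Cauchy–Schwarz inequality gives $E|w'R|^3\le C(T^{5/2}+T^2)/n$. Also $E|\Psi_i|^3\le2E|\psi_1|^3$.

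By Taylor's formula, for $f$ with bounded third derivative the $n$ replacements change $Ef((Q-y)/\sigma)$ by at most
$$C\|f'''\|_\infty\,\sigma^{-3}\big(T^{5/2}+T^2+nE|\psi_1|^3\big),$$
which tends to zero uniformly in $y$, since $T\le\sigma$.

Taking $(G,\Psi)=\sum_i(G_i,\Psi_i)$, the resulting gaussian form differs from $Q^*$ by $\sum_i(\|G_i\|^2-E\|G_i\|^2)$. This has variance $2T^2/n=o(\sigma^2)$. Finally, enclose the indicator of a half line between smooth functions with transition width $\epsilon\sigma$, apply (3.2) to $Q^*$, and let $\epsilon\to0$. ∎

PROOF OF THEOREM 3.1. We have $\operatorname{tr}V\le k$, $nE\zeta_1^2\le k$, $ck\le M\le k$ and $A\le Ck$. Hence
$$|\ell_1|\le C,\qquad nE\ell_1^2\le Ck,\qquad|\psi_1|\le C(1+\|b\|).\tag{3.3}$$
Write $\gamma'S=M(1+w)$, where $w=\sum_i\zeta_i/M=O_P(k^{-1/2})$. Note that $\|HS\|^2=O_P(k)$.

(a) We have $Mu'g_n=(u'b+\sum_iu'\xi_i)M/\|S\|$, with $M/\|S\|=1+O_P(k^{-1/2})$ and $u'b=o(\sqrt k)$. The sum has variance one and its terms are bounded by $2\|u\|$, so Lindeberg's theorem applies.

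(b) With $Q$ as in Lemma 3.1, expanding the square gives $\|HS\|^2=A(1+2w)+Q$, and $EQ^2\le\sigma^2$. The angle $\phi=\angle(g_n,\gamma)$ is $O_P(k^{-1/2})$, and $\|g_n-\gamma\|^2=\tan^2\phi+O_P(k^{-2})$. Therefore
$$M^2\|g_n-\gamma\|^2=\frac{A(1+2w)+Q}{(1+w)^2}+O_P(1)=A+Q+o_P(\sigma).$$
Apply Lemma 3.1 with $\Psi=2b'G+\Lambda$, for which $A+Q^*=\|b+G\|^2+\Lambda$.

(c) By (3.3) it is enough to show that $1+\|b\|=o(\sigma)$. In case (c2) this follows from $\sigma\ge\|V\|_F\ge ck/\sqrt p$.

In case (c1), put $q=P(K_1>0)$. On $\{K_1=0\}$ we have $\xi_1=-b/n$ and $\zeta_1=-M/n$, so $\psi_1$ takes the constant value $\psi_0=\operatorname{tr}V/n+\|b\|^2/n^2$. Since $E\psi_1=0$,
$$(1-q)\psi_0=-E(\psi_11_{K_1>0})\le(qE\psi_1^2)^{1/2}.$$
As $q\to0$, we obtain $\sigma^2\ge(1-q)^2(\operatorname{tr}V)^2/(nq)\ge ck$ for large $n$, which suffices.

(d) Now (c2) holds by N1, and $\sigma^2/k\to\infty$. By (3.3), $\Lambda=o_P(\sigma)$, and (3.2) allows us to delete it. ∎

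REMARK 3.2. The orders of $p$ in (d) and (c2) cannot be improved. Let $e_1,\dots,e_{p-1}$ be an orthonormal basis of $\gamma^\perp$. Let $Y=(\gamma\pm e_J)/\sqrt2$, with the sign and the index $J$ uniform, independent of each other and of $X$. Let $K$ be an indicator function and $q=k/n$. Then $b=0$, $V=kH/(2(p-1))$ and $\ell_1=-(K_1-q)/2$. Thus $\Lambda\sim N(0,k(1-q)/4)$ is independent of $G$.

If $q\to0$ and $p\ge ck$, then (3.1) holds by (c1). The variable $\|G\|^2$ is asymptotically normal with variance $k^2/(2(p-1))=O(k)$. Hence (3.1) is false with $\Lambda$ deleted.

If $q=1$, which amounts here to averaging $k$ nearest neighbors, then $\Lambda=0$. The error $\|g_n-\gamma\|$ takes one fixed value whenever $J_1,\dots,J_k$ are distinct. For $p\ge ck^2$ this event has probability bounded away from zero. Since $\|G\|^2$ has no atoms, (3.1) fails.

**Confidence regions.**

The size of the error is governed by $\operatorname{tr}V$, while the quadratic part of its fluctuation is governed by $\|V\|_F$, which can be much smaller. We will therefore measure the error of a given estimate on fresh data, with a $U$-statistic, as Robins and van der Vaart (2006) did for $L^2$ balls. Here the bias must also be controlled. We test each possible value of the error on a window whose bias is a small fraction of that value. Only one test then matters for coverage, and no logarithmic factor is lost.

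Let $v$ be a unit vector and $\Delta=\angle(v,\gamma)$. If $v$ is an estimate from independent data, all statements hold conditionally on $v$. Fix $0<\alpha<1$ and $0<\varepsilon\le1/8$, and put $z=\alpha^{-1/2}$. For $j\ge0$ define
$$a_j=(1+\varepsilon)^{-j},\qquad t_j=\varepsilon a_j,\qquad\theta_j=a_{j+1}-t_j,$$
so that $(1-2\varepsilon)a_j\le\theta_j\le a_j\le1$. Let $I_{ij}$ be the indicator of $\omega(\|X_i-x\|)\le t_j$, and
$$U_j=\frac n{n-1}\sum_{i\ne l}I_{ij}I_{lj}\,Y_i'H_vY_l,\qquad W_j=\frac n{n-1}\sum_{i\ne l}I_{ij}I_{lj}\,(Y_i'H_vY_l)^2,$$
$$M_j=\sum_iI_{ij}\,v'Y_i,\qquad N_j=\sum_iI_{ij}.$$
We *reject* the index $j$ if
$$(U_j)_+^{1/2}+3z(W_j^{1/4}+3z)<\{M_j-z(N_j^{1/2}+z)\}\tan\theta_j.\tag{3.4}$$
The right side is at most $2na_j$, so large indices are never rejected. Let $J$ be the first index which is not rejected. Put $R=a_J$ if $J\ge1$ and $R=\pi$ if $J=0$. Our region is the cap $\{u\in\mathcal S_{p-1}:\angle(u,v)\le R\}$.

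THEOREM 3.2. Let $n\ge2$ and $p\ge2$.

(a) Under A1, $P(\Delta\le R)\ge1-\alpha$. That is, the cap is honest.

(b) There is an absolute constant $C_0$ such that, under A1 and A2, if
$$R_*=(1+8\varepsilon)\Delta+C_0\,\rho^{-2}\varepsilon^{-3}\,\delta(n\alpha,\tau)<1,$$
then $P(R\le R_*)\ge1-\alpha$.

REMARK 3.3. Any cap centered at $v$ which contains $\gamma$ has radius at least $\Delta$. So, when $\delta$ is negligible with respect to $\Delta$, the radius $R$ is essentially within a factor $1+8\varepsilon$ of the best possible one. The center need not be undersmoothed.

For the proof, fix $j$ and drop it from the notation. Put $\xi_i=I_iH_vY_i$, $\Gamma=E\xi_1\xi_1'$, $T=n\|\Gamma\|_F$, $m=nE(I_1Y_1)$ and $k=n\nu(t)$. The statistics $U$ and $W$ are of the type used by Chen and Qin (2010) and Blanchard and Fermanian (2021).

LEMMA 3.2. For every law of $(X,Y)$,
$$E(U_+^{1/2}-\|H_vm\|)^2\le6T,\qquad E(W^{1/4}-T^{1/2})^2\le6,$$
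$$E(M-v'm)^2\le k,\qquad E(N^{1/2}-k^{1/2})^2\le1.$$

Proof. For $y,y_0\ge0$ we have $(\sqrt y-\sqrt{y_0})^2\le\min\{|y-y_0|,(y-y_0)^2/y_0\}$. Considering separately $y_0\ge2\kappa$ and $y_0<2\kappa$, we get, for a random $y\ge0$,
$$E(y-y_0)^2\le4\kappa(y_0+\kappa)\ \Longrightarrow\ E(\sqrt y-\sqrt{y_0})^2\le6\kappa.\tag{3.5}$$
By Hoeffding's variance formula, $n^2$ times a $U$-statistic with symmetric kernel $f$ has variance at most
$$4n^3E\{E(f(\xi_1,\xi_2)|\xi_1)\}^2+4n^2Ef(\xi_1,\xi_2)^2.$$

For $f=\xi_1'\xi_2$ this gives $EU=\|H_vm\|^2$ and $\operatorname{Var}U\le4T\|H_vm\|^2+4T^2$. Apply (3.5) to $U_+$ with $\kappa=T$.

For $f=(\xi_1'\xi_2)^2$ we have $EW=T^2$. Since $\|\xi_i\|\le1$, we have $E(\xi_1'\Gamma\xi_1)^2\le\|\Gamma\|_F^3$ and $E(\xi_1'\xi_2)^4\le\|\Gamma\|_F^2$. Thus $\operatorname{Var}W\le4T^3+4T^2$ and $E(W^{1/2}-T)^2\le4(T+1)$. Apply (3.5) with $\kappa=1$.

The last two bounds follow from $\operatorname{Var}M\le k$ and $\operatorname{Var}N\le k$. ∎

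PROOF OF THEOREM 3.2. Write the left side of (3.4) minus its right side as $s_j+d_j+E_j$, where
$$s_j=\|H_vm\|-v'm\tan\theta_j,\qquad d_j=3z(T^{1/2}+3z)+z(k^{1/2}+z)\tan\theta_j$$
are not random. Lemma 3.2 and Minkowski's inequality give
$$(EE_j^2)^{1/2}\le(6T)^{1/2}+3\sqrt6\,z+(k^{1/2}+z)\tan\theta_j\le d_j/z.\tag{3.6}$$
If $m\ne0$, then
$$s_j=\|m\|\sin(\angle(m,v)-\theta_j)/\cos\theta_j.\tag{3.7}$$

(a) We may suppose $\Delta>0$. Let $j$ be the first index with $\Delta>a_{j+1}$. By (2.3), either $m=0$ or $\angle(m,v)\ge\Delta-t_j>\theta_j$. In both cases $s_j\ge0$. Rejection of $j$ thus implies $E_j<-d_j$, which has probability at most $\alpha$ by (3.6). If $j$ is not rejected, then $J\le j$ and $R\ge\Delta$.

(b) Write $\delta=\delta(n\alpha,\tau)$ and take $C_0\ge2$. Since $R_*<1$, it is enough to show that, with probability at least $1-\alpha$, every $j$ with $a_j>R_*$ is rejected. Fix such a $j$.

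As $\delta<1$, the bracket in (2.2), with $n\alpha$ in place of $n$, is at most $2\delta$ at some $t_*\le2\delta$. Since $t_j\ge2\delta$ and $\nu$ is nondecreasing, $k>0$ and
$$\{\tau/(\alpha k)\}^{1/2}+1/(\alpha k)\le2\delta.\tag{3.8}$$
Moreover $\Delta\le a_j/(1+8\varepsilon)\le(1-4\varepsilon)a_j$. By A2, $\|m\|\ge\rho k$. By (2.3), $\angle(m,v)\le\Delta+t_j\le\theta_j-t_j$. Hence (3.7) yields $s_j\le-\rho kt_j/2$.

Put $\chi_j=4d_j/(\rho kt_j)$. If $\chi_j\le1$, failure to reject $j$ implies $E_j\ge\rho kt_j/4$. By (3.6), this has probability at most $\alpha\chi_j^2$. It remains to prove that $\sum_{a_j>R_*}\chi_j^2\le1$.

From $H_vY=H_vHY+(\gamma'Y)H_v\gamma$ we obtain, in the order of positive semidefinite matrices,
$$\Gamma\preceq2H_vE(HYY'H\,1_{D\le t_j})H_v+2\nu(t_j)H_v\gamma\gamma'H_v.$$
Now $E(YY'|X)=\Sigma(X)+r(X)r(X)'$, and $\|Hr(X)\|\le t_j$ on $\{D\le t_j\}$. So A2 gives
$$T\le2k(\tau+t_j^2+\Delta^2)\le2k\tau+4ka_j^2.$$
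Using $\tan\theta_j\le2a_j$, (3.8) and $\delta\le a_j\le1$, we find
$$d_j/k\le C\big[\{\tau/(\alpha k)\}^{1/2}+1/(\alpha k)+a_j(\alpha k)^{-1/2}\big]\le C(\delta a_j)^{1/2}.$$
Thus $\chi_j^2\le C\rho^{-2}\varepsilon^{-2}\delta/a_j$. Summing the geometric series,
$$\sum_{a_j>R_*}\chi_j^2\le C\rho^{-2}\varepsilon^{-3}\delta/R_*\le C/C_0,$$
with $C$ absolute. A large $C_0$ completes the proof. ∎

**Optimality.**

We now show that the term $\delta$ cannot be avoided, even by a region designed for one particular distribution.

THEOREM 3.3. For each $0<\beta<1$ there exists $c_\beta>0$, depending only on $\beta$, with the following property. Let $\mu$ be any law on $\mathbf R^d$ and let $F$ be any law on $\mathcal S_{p-1}$ with mean $\rho\gamma$, $\rho>0$. Put $\tau=\|H\operatorname{Cov}(F)H\|_F$ and $P_0=\mu\otimes F$. Every region $\mathcal R$ based on $n$ observations which is honest at level $1-\alpha$ verifies
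$$P_0\big(\operatorname{diam}\mathcal R\ge c_\beta\,\delta(n,\tau)\big)\ge1-2\alpha-\beta.$$

REMARK 3.4. The law $P_0$ verifies A1 and A2, so Theorem 3.2 with $v=\gamma$ gives the reverse bound. For fixed $\rho$ and $\alpha<1/3$, the smallest diameter attainable at $P_0$ with probability $1-\alpha$ is therefore of exact order $\delta(n,\tau)$. This holds uniformly in $n$, $p$, $\omega$, $\mu$ and $F$.

The proof follows the mixture method of Ingster (1993). Since $F$ is arbitrary, it cannot be shifted or rotated without being detected, and we tilt it by a random sine function instead. We use two gaussian inequalities.

(G1) (Gebelein (1941).) If $(U,\tilde U)$ is a gaussian pair with correlation $\varrho$, and $f(U)$, $f(\tilde U)$ are centered and square integrable, then $|Ef(U)f(\tilde U)|\le|\varrho|\{Ef(U)^2\,Ef(\tilde U)^2\}^{1/2}$.

(G2) (Maurey and Pisier; see Pisier (1986), Theorem 2.2.) If $\lambda,\zeta$ are independent $N(0,\sigma^2I)$ vectors, $f$ is smooth and Lipschitz, and $Ef(\lambda)=0$, then $Ee^{f(\lambda)}\le E\exp\{(\pi/2)\zeta'\nabla f(\lambda)\}$.

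LEMMA 3.3. Let $\xi$ be a random vector with $\|\xi\|\le1$, $\Gamma=E\xi\xi'$ and $\tau=\|\Gamma\|_F$. Define
$$m(\lambda)=E\{\xi\sin(\lambda'\xi)\},\qquad\Phi(\lambda,\tilde\lambda)=\operatorname{Cov}(\sin(\lambda'\xi),\sin(\tilde\lambda'\xi)).$$
If $\lambda,\tilde\lambda$ are independent $N(0,\sigma^2I)$ vectors, then:

(a) $E\|m(\lambda)-\Gamma\lambda\|^2\le\sigma^6\tau^2$;

(b) $E\exp\{u\Phi(\lambda,\tilde\lambda)\}\le\{1-(5u\sigma^2\tau)^2\}^{-1/2}$ whenever $u\ge0$ and $5u\sigma^2\tau<1$.

Proof. (a) The function $f(y)=\sin y-y$ is odd and $|f(y)|\le|y|^3/6$. For fixed $\xi$ we thus have $E_\lambda f(\lambda'\xi)^2\le\sigma^6\|\xi\|^2$. With $\tilde\xi$ an independent copy of $\xi$, (G1) gives
$$E\|m(\lambda)-\Gamma\lambda\|^2=E\{\xi'\tilde\xi\;E_\lambda f(\lambda'\xi)f(\lambda'\tilde\xi)\}\le\sigma^6E(\xi'\tilde\xi)^2=\sigma^6\tau^2.$$

(b) The function $\Phi$ is odd in $\lambda$, and $\nabla_\lambda\Phi$ is odd in $\tilde\lambda$. Applying (G2) first in $\lambda$ and then in $\tilde\lambda$,
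$$Ee^{u\Phi}\le E\exp\{u(\pi^2/4)\,\zeta'B\tilde\zeta\}.$$
Here $\zeta,\tilde\zeta$ are two further independent $N(0,\sigma^2I)$ vectors and, with $\phi=\cos(\lambda'\xi)$ and $\tilde\phi=\cos(\tilde\lambda'\xi)$,
$$B=E_\xi(\xi\xi'\phi\tilde\phi)-E_\xi(\xi\phi)\,E_\xi(\xi\tilde\phi)'.$$
The first matrix has squared Frobenius norm at most $E(\xi'\tilde\xi)^2=\tau^2$. Each of the two vectors has squared norm at most $\|\Gamma\|_{\rm op}\le\tau$. Hence $\|B\|_F\le2\tau$. For independent standard normal vectors $w,\tilde w$ and a matrix $A$ with $\|A\|_F<1$,
$$Ee^{w'A\tilde w}=\det(I-A'A)^{-1/2}\le(1-\|A\|_F^2)^{-1/2}.$$
Since $\pi^2/2<5$, the result follows. ∎

PROOF OF THEOREM 3.3. Put $t=\delta(n,\tau)/2\le1/2$ and $k=n\nu(t)$. By (2.2), either $kt\le2$, or $kt>2$ and $\tau\ge kt^2/4$. Let $0<\epsilon\le1/2$ be a constant to be chosen depending only on $\beta$.

Given a law $F_1$ on the sphere with mean direction $\gamma_1$, let $P_1$ have design $\mu$ and conditional law $F_1$ on $\{D\le t\}$ and $F$ elsewhere. Call $F_1$ *good* if
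$$\epsilon^3t/12\le\angle(\gamma_1,\gamma)\le t.$$
In that case $(P_1,\gamma_1)\in\mathcal P(\omega)$. Indeed, the angle in A1 is zero on $\{D\le t\}$, and at most $t<D$ elsewhere.

Let $\mathcal E$ be the event that $\mathcal R$ contains a point at angle at least $\epsilon^3t/12$ from $\gamma$. Honesty gives $P_1^n(\mathcal E)\ge1-\alpha$ for good $F_1$. We will construct a random $F_1$ which is good with probability at least $1-\beta/2$, and such that the mixture of the laws $P_1^n$ is within $\beta/2$ of $P_0^n$ in total variation. Then $P_0^n(\mathcal E)\ge1-\alpha-\beta$. Since $P_0^n(\gamma\in\mathcal R)\ge1-\alpha$, the theorem follows with $c_\beta=\epsilon^3/24$.

*Case $kt\le2$.* Put $a=\epsilon^2\rho t$. Let $F_1$ be the mixture of $F$, with weight $1-a$, and a point mass at a unit vector orthogonal to $\gamma$. Then $\tan\angle(\gamma_1,\gamma)=\epsilon^2t/(1-a)$, so $F_1$ is good. The total variation distance is at most $ka\le2\epsilon^2$.

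*Case $kt>2$, $\tau\ge kt^2/4$.* Put $\sigma=\epsilon^2t/\tau$. Then $\sigma\le2\epsilon^2$ and $k\sigma^2\tau\le4\epsilon^4$. Under $F$ the vector $\xi=HY$ is centered, and $\Gamma=E\xi\xi'$ has $\|\Gamma\|_F=\tau$. Draw $\lambda\sim N(0,\sigma^2I)$ and let $F_1$ have density
$$1+(\rho/4)\{\sin(\lambda'\xi)-E_F\sin(\lambda'\xi)\}$$
with respect to $F$. The mean of $F_1$ has $\gamma$-component in $[\rho/2,3\rho/2]$ and orthogonal component $\rho\,m(\lambda)/4$. Therefore
$$\|m(\lambda)\|/6\le\tan\angle(\gamma_1,\gamma)\le\|m(\lambda)\|/2.\tag{3.9}$$

The variable $Q=\|\Gamma\lambda\|^2/(\sigma\tau)^2$ is a convex combination of independent $\chi^2_1$ variables. Thus $EQ=1$ and $Ee^{-uQ}\le(1+2u)^{-1/2}$ for $u\ge0$. Taking $u=1/(2y)$ gives $P(Q\le y)\le(ey)^{1/2}$. Together with Lemma 3.3(a), this shows that
$$2\epsilon\sigma\tau\le\|\Gamma\lambda\|\le\sigma\tau/\epsilon,\qquad\|m(\lambda)-\Gamma\lambda\|\le\epsilon\sigma\tau,$$
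except with probability at most $4\epsilon+\epsilon^2+16\epsilon^6$. On this event $\epsilon^3t\le\|m(\lambda)\|\le2\epsilon t$, and $F_1$ is good by (3.9).

Finally, by Lemma 3.3(b), the chi-square divergence of the mixture from $P_0^n$ verifies
$$1+\chi^2=E\{1+\nu(t)\rho^2\Phi(\lambda,\tilde\lambda)/16\}^n\le E\exp\{k\rho^2\Phi(\lambda,\tilde\lambda)/16\}\le(1-4\epsilon^8)^{-1/2}.$$
The total variation distance is at most $(\chi^2)^{1/2}$. In both cases, a small $\epsilon$ gives the required bounds. ∎

**4. Some consequences.**

**Adaptation to the smoothness.** Fix $0<s_0\le1$, $s\ge s_0$, $L_0,L>0$, $0<\rho_0\le1/2$, $\kappa\ge1$ and $0<\alpha\le1/10$. Let $\omega(h)=L_0h^{s_0}$. Let $\mu$ be a fixed law with a density bounded above and away from zero near $x$. Denote by $\mathcal Q_s$ the set of laws with design $\mu$ which verify A1 and, for all $u$,
$$\|r(u)\|\ge\rho_0,\qquad\|\Sigma(u)\|_{\rm op}\le\kappa/p,\qquad\|r(u)-\Pi(u)\|\le L\|u-x\|^s,$$
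for some vector polynomial $\Pi$ of degree less than $s$. The covariance bound says that the noise is spread over all coordinates, as it is for von Mises–Fisher laws.

Let $\mathcal D_n$ be the infimum of the numbers $y$ for which some region is honest at level $1-\alpha$ over all of $\mathcal P(\omega)$ and verifies $P(\operatorname{diam}\mathcal R\le y)\ge1-\alpha$ for every $P\in\mathcal Q_s$.

THEOREM 4.1. (a) For all large $n$, uniformly in $p\ge2$,
$$\mathcal D_n\asymp n^{-s/(2s+d)}+(n\sqrt p)^{-s_0/(2s_0+d)}+n^{-s_0/(s_0+d)}.\tag{4.1}$$
In particular, along a sequence $p=p_n$, the estimation rate $n^{-s/(2s+d)}$ is attained by an honest region if and only if
$$\frac1{s_0}-\frac1s\le\frac1d\qquad\text{and}\qquad\liminf_n\ p\,n^{-2d(s-s_0)/\{s_0(2s+d)\}}>0.\tag{4.2}$$

(b) Given $\bar s\ge s_0$, there is one honest cap, depending only on $\omega$, $\alpha$ and $\bar s$, which attains the upper bound in (4.1) for every $s\in[s_0,\bar s]$, with $n/\log n$ in place of $n$ in the last two terms.

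Proof. Since $\nu(t)\asymp t^{d/s_0}$ for $t\le1$, minimization in (2.2) shows that, when $\tau\asymp p^{-1/2}$, the quantity $\delta(n,\tau)$ has the order of the sum of the last two terms of (4.1).

*Upper bounds.* Put $h=n^{-1/(2s+d)}$ and $B_h=\{u:\|u-x\|\le h\}$. On the first half of the sample, fit by least squares on $B_h$ a polynomial of degree $\lceil s\rceil-1$. Let $\hat r=\sum_iw_iY_i$ be its value at $x$.

The Gram matrix of the monomials in $(u-x)/h$, divided by $nh^d$, has expectation with eigenvalues bounded away from zero. Its entries have variance $O((nh^d)^{-1})$. So, with probability tending to one, the weights reproduce polynomials, $|w_i|\le C/(nh^d)$, and at most $Cnh^d$ of them are nonzero. This event depends only on the design. On it, since $\operatorname{tr}\Sigma\le1$,
$$E(\|\hat r-r(x)\|^2\mid X_1,\dots,X_n)\le C\{h^{2s}+(nh^d)^{-1}\}.$$
By (2.1), the center $v=\hat r/\|\hat r\|$ verifies $\Delta\le Cn^{-s/(2s+d)}$ with probability at least $1-\alpha/2$. (When $\hat r$ is zero or undefined, choose $v$ arbitrarily.)

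On $\mathcal Q_s$, A2 holds with $\rho=\rho_0/2$ and $\tau=\kappa/\sqrt p$. Theorem 3.2, applied to the second half with $\alpha/2$ and $\varepsilon=1/8$, gives the upper bound in (a).

For (b), use degree $\lceil\bar s\rceil-1$ and the bandwidths $2^{-l}$, $1\le l\le q=\lceil\log_2n\rceil$. Build a cap of level $1-\alpha/(2q)$ around each of the $q$ centers and keep the smallest. It is honest by the union bound. Its radius is at most that of the cap whose bandwidth is closest to $h$, to which the preceding argument applies.

*Lower bounds.* Let $e_0,\dots,e_{p-1}$ be an orthonormal basis and
$$Y=2^{-1/2}\Big\{e_0+(p-1)^{-1/2}\sum_{j=1}^{p-1}\epsilon_je_j\Big\},$$
where the signs $\epsilon_j$ are independent given $X$. Such laws verify the bounds on $\|r\|$ and $\Sigma$.

If the signs are symmetric given $X$, the law belongs to $\mathcal Q_s$, $Y$ is independent of $X$, and $\tau=1/(2\sqrt{p-1})$. Theorem 3.3 with $\beta=1/2$ gives the last two terms of (4.1), because $1/2-2\alpha>\alpha$.

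For the first term we use Assouad's argument. For $\vartheta\in\{-1,1\}^{p-1}$ let $E(\epsilon_j|X)=a\vartheta_j1_{B_h}(X)$, with $a=ch^s$ and $c\le\min(L,L_0,1/2)$. These laws belong to $\mathcal Q_s$, with $\Pi$ constant, and
$$\gamma=(1+a^2)^{-1/2}\Big\{e_0+a(p-1)^{-1/2}\sum_j\vartheta_je_j\Big\}.$$
Changing one $\vartheta_j$ gives a Kullback–Leibler divergence between samples of at most $Cnh^da^2=Cc^2$. For small $c$, the total variation distance is then at most $1/5$.

Choose a point $\hat\gamma$ of an honest region (any unit vector if it is empty), and estimate $\vartheta_j$ by the sign of $e_j'\hat\gamma$. Under the uniform prior each sign is wrong with probability at least $2/5$. Hence, with probability at least $1/3$, at least a tenth of the signs are wrong, and then $\|\hat\gamma-\gamma\|\ge a/5$. So, for some $\vartheta$, the diameter is at least $a/5$ with probability at least $1/3-\alpha>\alpha$.

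This proves (4.1), and (4.2) follows by comparing exponents. ∎

REMARK 4.1. Take $d=1$ and the Lipschitz class $s_0=1$, which is the smoothness assumed by Boente and Fraiman. For fixed $p$, honest regions cannot improve on the rate $n^{-1/3}$, however smooth $r$ is. For $s=2$ they attain $n^{-2/5}$ exactly when $p$ is at least of order $n^{2/5}$. For $p\ge n$, the cap of part (b) attains $n^{-s/(2s+1)}$ for every $s\in[1,\bar s]$ without knowing $s$.

REMARK 4.2. The numerical constants in (3.4) come from Chebyshev's inequality and are conservative. We have not treated dependent observations, nor honesty over Hölder classes of order $s_0>1$.
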